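# NEAR-QUADRATIC FOR PAIRS, AT LEAST CUBIC FOR TRIPLES: REPAIRING ENVY FROM NOISY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Envy in a fixed allocation can be repaired by handing out goods from a pool. When bundle values are seen through bounded, unbiased noise, this is known to take $\Omega(m^2)$ observations for two agents with coverage valuations and $m$ pool goods. Whether other coverage instances take more was left open. We locate the point at which the quadratic rate ends.

If valuations are monotone, pool goods interact only in pairs, and an exact repair exists, then $\widetilde O(m^2/\varepsilon^4)$ adaptive observations find a repair with additive tolerance ε, for any constant number of agents and fixed items. The algorithm learns a monotone quadratic set function on every bundle at once. For small ε we determine the sample complexity of that learning problem as $\widetilde\Theta(\min\{m^2/\varepsilon^4,\,m^3/\varepsilon^2\})$.

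Triples end the quadratic rate. For every fixed $t\ge2$ and $\varepsilon\le2^{-t-1}$, we give two-agent coverage instances in which each point is covered by $t$ pool goods and an envy-free repair exists, yet even ε-EF1 needs $\Omega(m^t)$ observations. At the tolerance $1/128$ of the earlier bound this gives $\Omega(m^6)$. For non-adaptive algorithms the exponent is exactly $t+1$.

## 1 INTRODUCTION

An allocation is *envy-free* (EF) if every agent likes their own bundle at least as much as any other. EF1 excuses envy that disappears when some item leaves the envied bundle, and EFX excuses it only if every item has that effect. Bentert et al. (2025) ask how to reach fairness when an allocation is already in place and goods can only be added to it.

Anonymous (2026) study this problem when values must be estimated. They construct two agents with coverage valuations, two fixed items and a budget of $m/2$ pool goods, for which ε-EFX costs $\Theta(m^2)$ observations whenever $\varepsilon\le1/128$. Their Open Problem G.4 asks whether other coverage instances cost more. Their table of bounds also leaves the lower bounds for ε-EF1 repair open.

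**Why count interactions.** The unknown part of their valuation is additive. A standard way to go beyond additivity is to let goods interact in groups of at most $t$, so that the valuation is a polynomial of degree $t$ (Conitzer et al., 2005; Chevaleyre et al., 2008). A coverage valuation has this form when each point is covered by at most $t$ goods.

For bounded polynomials of fixed degree $t$, van Doornmalen et al. (2026) show that learning all values to a small constant error takes order $m^{t+1}$ noisy samples. This suggests that pairs should already cost $m^3$. We show that monotonicity and adaptivity together remove the extra factor of $m$.

**Contributions.**

1. **Pairs keep the quadratic rate.** A monotone quadratic function into $[0,1]$ can be learned on all bundles to within ε from $\widetilde O(m^2/\varepsilon^4)$ observations (Thm. 4.1). This is optimal in both parameters, up to logarithms, for $m^{-1/2}\le\varepsilon\le1/160$ (Thm. 4.2). It yields ε-EF1, ε-EFX or ε-EF whenever the corresponding exact repair exists (Cor. 4.7).
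2. **Triples do not.** For fixed $t\ge2$ and $\varepsilon\le2^{-t-1}$, coverage valuations of degree $t$ in the pool goods need $\Omega(m^t)$ observations (Thm. 3.1). The instances have two agents, two fixed items, budget $m/2$ and an envy-free repair. The bound holds already for ε-EF1, and its exponent is exact on our family (Prop. 3.4).
3. **Without adaptivity the exponent is $t+1$.** This holds in the same range of parameters (Thm. 3.1 and Prop. 4.6). For pairs, adaptivity is therefore worth a factor of $m$, up to logarithms.

**Origins of the techniques.** Our hard family is a planted parity distribution, as in the statistical lower bounds of Feldman et al. (2018). The use of two fixed items follows Anonymous (2026).

Noisy power iteration (Hardt & Price, 2014) gives a similar saving for low-rank polynomials on the Euclidean ball (Huang et al., 2021; see also Lattimore & Hao, 2021), and Prop. 3.4 adapts that idea. The matrices in Thm. 4.1 can have full rank, and every query must lie in the cube. Our main new step is a power method that deletes coordinates as it runs and still bounds the norm of what remains.

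The passage from cut norm to spectral norm by deleting a few coordinates is familiar from Grothendieck factorization (Tropp, 2009). Our outer loop is the iterative fitting of cut functions of Frieze & Kannan (1999), in the entropy form of Hardt & Rothblum (2010) and Gupta et al. (2012).

## 2 THE MODEL

**Extensions.** We use the model of Anonymous (2026). There are $n$ agents, a set $P$ of fixed items divided into bundles $\sigma(a)$, and a pool $R$ of $m$ goods. An *extension* gives the agents disjoint sets $\rho(a)\subseteq R$ of total size at most a budget $k$. Agent $a$ then holds $B_a=\sigma(a)\cup\rho(a)$. Valuations $v_a:2^{P\cup R}\to[0,1]$ are monotone.

**Fairness.** For agents $a,a'$ with $B_{a'}\ne\emptyset$, consider
$$v_a(B_a)\ \ge\ v_a(B_{a'}\setminus\{g\})-\varepsilon. \tag{1}$$
An extension is ε-EF1 if each such pair satisfies (1) for some $g\in B_{a'}$. It is ε-EFX if each pair does so for every $g\in B_{a'}$, and ε-EF if each does so with nothing removed. An instance is *feasible* for a notion if some extension satisfies it with $\varepsilon=0$.

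**Degree.** A valuation has *pool degree* at most $t$ if, for each $F\subseteq P$, the function $S\mapsto v(F\cup S)$ on $2^R$ is a polynomial of degree at most $t$ in the indicators of the goods. A *coverage* valuation assigns to a bundle the total weight of the points its items cover, where weights are nonnegative. If each point is covered by at most $t$ pool goods, its pool degree is at most $t$.

**Observations.** Observing $(a,S)$ returns a fresh random variable in $[0,1]$ with mean $v_a(S)$. Our upper bounds allow any such noise, and our lower bounds use Bernoulli noise. An algorithm is *non-adaptive* if it chooses all its requests before seeing any answer. We count observations in the worst case and do not charge for computation. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of logarithms of the parameters.

## 3 A BARRIER OF EVERY DEGREE

**Theorem 3.1 (Degree-$t$ Barrier).** *Let $t\ge2$, let $\varepsilon\le2^{-t-1}$, and let $m\ge12t^22^t$ be even. There is a family of EF-feasible instances with two agents, two fixed items, budget $m/2$ and coverage valuations of pool degree at most $t$, with the following property. Any randomized algorithm that finds an ε-EF1 extension with probability at least $2/3$ on every instance needs at least*
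$$\frac12\binom{m/2}{t}$$
*Bernoulli observations. A non-adaptive one needs at least*
$$\Big(\frac{m}{216t^2}-1\Big)\binom{m/2}{t}.$$
*The same bounds hold for ε-EFX and ε-EF.*

Taking $t=6$ gives $\Omega(m^6)$ for every $\varepsilon\le1/128$. Taking $t=\lfloor\frac12\log_2m\rfloor-1$ gives $m^{\Omega(\log m)}$ at $\varepsilon=m^{-1/2}$. Hence no bound polynomial in $m$ and $1/\varepsilon$ holds for all coverage valuations.

**The hard family.** Put $d=m/2$ and arrange the pool in pairs $\{r_{i,+1},r_{i,-1}\}$, $i\in[d]$. Agent $a_1$ starts with nothing. Agent $a_2$ holds two fixed items $g^*,g^\circ$, values each additively at $1/2$, and values pool goods at zero.

The valuation $v_1^\theta$ depends on a hidden $\theta\in\{\pm1\}^d$. It has a point $(I,y)$ for every $t$-subset $I\subseteq[d]$ and every $y\in\{\pm1\}^I$. This point is covered by both fixed items and by the goods $r_{i,y_i}$, $i\in I$. Its weight is
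$$\frac34\cdot2^{-t}\binom dt^{-1}\Big(1-\prod_{i\in I}(-\theta_iy_i)\Big). \tag{2}$$

The weights sum to $3/4$. The set $S_\theta=\{r_{i,\theta_i}:i\in[d]\}$ misses only points of weight zero, so giving it to $a_1$ is an envy-free extension. Let $v_1^0$ be the reference valuation obtained by omitting the product from (2).

For $S\subseteq R$, define
$$s_i=\mathbf 1[r_{i,+1}\in S]-\mathbf 1[r_{i,-1}\in S],\qquad D_\theta(S)=\mathbb E_I\prod_{i\in I}\theta_is_i,$$
where $I$ is a uniform $t$-subset. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions with given means.

**Lemma 3.2 (Repair Forces Correlation).** *Every ε-EF1 extension has $D_\theta(\rho(a_1))\ge1/6$.*

**Lemma 3.3 (Information per Observation).** *For every bundle $S$ and uniform θ, both $\mathbb E_\theta\,\mathrm{kl}(v_1^0(S)\,\|\,v_1^\theta(S))$ and $\mathbb E_\theta\,\mathrm{kl}(v_1^\theta(S)\,\|\,v_1^0(S))$ are at most $\binom dt^{-1}$.*

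An adaptive algorithm must at least notice that it is not facing $v_1^0$, which takes a constant amount of information. A non-adaptive one must collect order $m$ bits at the same slow rate. Appx. A proves the lemmas and the theorem.

The bound applies to EF1 because the two fixed items are substitutes for $a_1$, so removing one achieves nothing. If $g^\circ$ instead covers none of $a_1$'s points, the empty extension is EF1, while the proof for ε-EFX and ε-EF is unchanged.

### 3.1 THE EXPONENT IS EXACT ON THE HARD FAMILY

**Proposition 3.4 (Adaptive Upper Bound).** *Fix $t\ge2$ and $\varepsilon>0$. On the family of Thm. 3.1, $O(m^t\log^2m)$ adaptive observations find an ε-EF extension with probability at least $2/3$.*

A weak correlation with θ makes later observations more informative. Appx. A.3 uses this to raise the correlation in $O(\log m)$ stages.

## 4 LEARNING PAIRWISE VALUATIONS

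An algorithm *learns $f$ to within ε* if it outputs $\hat f$ with $|\hat f(S)-f(S)|\le\varepsilon$ for all $S$ simultaneously.

**Theorem 4.1 (Learning Monotone Quadratics).** *Let $\varepsilon,\delta\in(0,1/2]$. An adaptive algorithm learns every monotone $f:2^{[m]}\to[0,1]$ of degree at most two to within ε, with probability at least $1-\delta$, from*
$$O\big(m^2\varepsilon^{-4}\log^{13}(m/(\varepsilon\delta))\big)$$
*observations.*

**Theorem 4.2 (Lower Bound for Learning).** *Let $m\ge4$ be even and $0<\varepsilon\le1/160$. Learning coverage functions of degree at most two to within ε, with probability at least $2/3$, needs $\Omega(\min\{m^2/\varepsilon^4,\,m^3/\varepsilon^2\})$ Bernoulli observations, even adaptively.*

Thm. 4.2 is proved in Appx. C. We prove Thm. 4.1 in three steps.

### 4.1 FROM A VALUATION TO A MATRIX

Encode bundles by $x\in\{\pm1\}^m$ and write
$$f(x)=c+b^\top x+\tfrac12x^\top Mx,$$
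where $M$ is symmetric with zero diagonal. Monotonicity says that $b_i+(Mx)_i\ge0$ for all $x$. Also, $\sum_ib_i$ is half the difference between the values of the full and empty bundles. Hence
$$\sum_j|M_{ij}|\le b_i,\qquad\sum_ib_i\le\tfrac12. \tag{3}$$
This is our only use of monotonicity.

An observation $X$ at a uniform $\zeta\in\{\pm1\}^m$ has $\mathbb EX=c$ and $\mathbb E[X\zeta]=b$. By Hoeffding's inequality, $O(m^2\varepsilon^{-2}\log(m/\delta))$ observations give, with probability at least $1-\delta/2$,
$$|\hat c-c|\le\varepsilon/4,\qquad|\hat b_i-b_i|\le\varepsilon/(4m)\quad\text{for all }i. \tag{4}$$
We condition on (4). The numbers $\hat b_i+3/(8m)$ then sum to at most one. Increase them to a probability vector $w$, so that $w_i\ge b_i+1/(4m)$.

Call a symmetric matrix *admissible* if its $i$th row has $\ell_1$ norm at most $w_i$, for every $i$. By (3), $M$ is admissible. Write $W=\mathrm{diag}(w)$, $w(V)=\sum_{i\in V}w_i$ and $\|y\|_w^2=\sum_iw_iy_i^2$. Norms without a subscript are Euclidean or spectral.

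**Lemma 4.3 (Noisy Products).** *For any $x\in[-1,1]^m$, $N$ observations yield a vector $Mx+e$ such that $\mathbb E\exp\langle u,e\rangle\le\exp(32\|u\|^2/N)$ for all $u\in\mathbb R^m$.*

The proof is in Appx. B.1. A product with error about $1/m$ per coordinate thus costs about $m^2$ observations, so at fixed ε we can afford only polylogarithmically many products.

### 4.2 A POWER METHOD THAT STAYS IN THE CUBE

Given a hypothesis $\hat M$, we look for a direction in which $M-\hat M$ is large. Ordinary power iteration may concentrate on a few coordinates. Scaling such an iterate back into the cube would bury the other coordinates in noise.

We instead delete the coordinates that grow large, and leave the earlier steps of the iteration as they were. The next lemma shows that the resulting product controls the matrix on the surviving coordinates.

**Lemma 4.4 (Nested Projections).** *Let $C$ be symmetric, and let $Q_1,\dots,Q_K$ be orthogonal projections with decreasing ranges. Then*
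$$\|Q_KC\,Q_{K-1}C\cdots Q_1C\|\ \ge\ \|Q_KCQ_K\|^K.$$

*Proof.* Assume $\lambda=\|Q_KCQ_K\|>0$. Let $y_K$ be a unit eigenvector of $Q_KCQ_K$ with eigenvalue $\pm\lambda$. Put $Q_0=I$ and $y_{j-1}=Q_{j-1}Cy_j$. Then $\|y_{K-1}\|\ge\lambda$. For $1\le j<K$, nesting gives
$$\|y_j\|^2=\langle y_j,Cy_{j+1}\rangle=\langle Cy_j,y_{j+1}\rangle=\langle y_{j-1},y_{j+1}\rangle\le\|y_{j-1}\|\,\|y_{j+1}\|.$$
By downward induction, every ratio $\|y_{j-1}\|/\|y_j\|$ is at least λ. So $\|y_0\|\ge\lambda^K$, and $y_0$ is the image of $y_K$ under the transpose of the product. □

**Lemma 4.5 (Pruned Power Method).** *Let $\hat M$ be a known admissible matrix and put $E=M-\hat M$. Let $\eta\in(0,1]$, and let $L\ge\max\{26,\log_2(20m)\}$ be an integer. From $O(m^2L^5/\eta^2)$ observations one can compute sets $V,U\subseteq[m]$, signs $(u_i)_{i\in U}$ and a vector $x\in[-1,1]^m$ such that, with probability at least $1-9mL^32^{-L}$:*

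*(i) $|y^\top Ey'|\le2\eta\|y\|_w\|y'\|_w$ for all $y,y'$ supported on $V$;*

*(ii) $w(U)\ge w(V^{\mathrm c})/L^2$, and $u_i(Ex)_i\ge\eta w_i/(200\sqrt L)$ for all $i\in U$.*

Thus the hypothesis is accurate on the surviving coordinates, and the deleted ones supply evidence against it. Appx. B.2 gives the procedure and the proof.

### 4.3 FROM EVIDENCE TO A HYPOTHESIS

*Proof of Thm. 4.1.* Let $h\ge1$ be least with $5h2^{-h}\le\varepsilon/2$, and put $\gamma=2^{-h}$. Let $L=\lceil C_0\ln(m/(\varepsilon\delta))\rceil$ for a large absolute constant $C_0$. Then $h=O(L)$ and $1/\gamma=O(L/\varepsilon)$.

*Hypotheses.* Let $\mathcal K_0$ consist of the probability distributions $p$ on $[m]\times[m]\times\{\pm1\}$ that are symmetric in the first two coordinates and have first marginal $w$. Define $M(p)_{ij}=p(i,j,+1)-p(i,j,-1)$. This matrix is admissible.

The true matrix equals $M(p^*)$ for some $p^*\in\mathcal K_0$. To see this, place mass $|M_{ij}|$ on the matching sign, and split the unused mass of row $i$ equally between $(i,i,+1)$ and $(i,i,-1)$.

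*One iteration.* Let $p_r$ maximize entropy over the current compact convex set $\mathcal K_r$, and put $\hat M=M(p_r)$. For $\ell=1,\dots,h-1$, apply Lem. 4.5 with $\eta_\ell=2^\ell\gamma$, and call the surviving set $V^{(\ell)}$.

If $w([m]\setminus V^{(\ell)})\le4^{-\ell}$ for all $\ell$, output $\hat f(x)=\hat c+\hat b^\top x+\frac12x^\top\hat Mx$. Otherwise take a level $\ell$ where this fails, together with its $U,u,x$. Form $\mathcal K_{r+1}$ by adding the constraints
$$u_i\big((M(p)-\hat M)x\big)_i\ge\frac{\eta_\ell w_i}{200\sqrt L}\qquad(i\in U). \tag{5}$$
Suppose that all calls to Lem. 4.5 succeed. Then $p^*$ satisfies every added constraint.

*There are few iterations.* The Pythagorean inequality for entropy maximizers over convex sets (Csiszár, 1975) gives
$$\mathrm{Ent}(p_r)-\mathrm{Ent}(p_{r+1})\ge\mathrm{KL}(p_{r+1}\|p_r).$$
By (5), for each $i\in U$ the conditional distributions $p_{r+1}(\cdot\mid i)$ and $p_r(\cdot\mid i)$ are at $\ell_1$ distance at least $\eta_\ell/(200\sqrt L)$. Both first marginals are $w$. Pinsker's inequality, applied row by row, yields
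$$\mathrm{KL}(p_{r+1}\|p_r)\ge\frac12\cdot\frac{4^{-\ell}}{L^2}\cdot\frac{\eta_\ell^2}{40000L}=\frac{\gamma^2}{80000L^3}.$$
Entropy lies in $[0,\ln(2m^2)]$, so the algorithm stops within $J=O(L^4/\gamma^2)$ iterations. We cap it at $J$ iterations in all cases, and halt it if any step is undefined.

*The output is accurate.* The absolute row sums of $W^{-1}E$ are at most 2. The symmetric matrix $W^{-1/2}EW^{-1/2}$ is similar to it and so has norm at most 2. Hence (i) also holds for $V^{(h)}=[m]$ with $\eta_h=1$.

Put $Z_0=\emptyset$ and $Z_\ell=\bigcap_{j=\ell}^hV^{(j)}$ for $\ell\ge1$. These sets increase to $[m]$, and $w(Z_\ell^{\mathrm c})\le\frac43\,4^{-\ell}$. For $x\in\{\pm1\}^m$, let $x_\ell$ agree with $x$ on $Z_\ell$ and vanish elsewhere. By (i),
$$|x^\top Ex|\le\sum_{\ell=1}^h\big|(x_\ell-x_{\ell-1})^\top E(x_\ell+x_{\ell-1})\big|\le\sum_{\ell=1}^h4\eta_\ell\sqrt{w(Z_{\ell-1}^{\mathrm c})}\le10h\gamma.$$
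With (4), this gives $|\hat f(x)-f(x)|\le\varepsilon/2+5h\gamma\le\varepsilon$.

*Cost and failure probability.* One iteration uses $O(m^2L^5/\gamma^2)$ observations. The total is $O(m^2L^9/\gamma^4)=O(m^2L^{13}/\varepsilon^4)$. Some call fails with probability at most $9JhmL^32^{-L}$, which is at most $\delta/2$ when $C_0$ is large enough. □

### 4.4 FROM VALUATIONS TO EXTENSIONS

For higher degrees we use a plain Fourier estimator. Its rate in $m$ is that of van Doornmalen et al. (2026), and we include the short proof for completeness.

**Proposition 4.6 (Non-Adaptive Learning).** *For fixed $t$ and $\varepsilon,\delta\in(0,1/2]$, every $f:2^{[m]}\to[0,1]$ of degree at most $t$ can be learned to within ε, with probability at least $1-\delta$, from $O(m^t(m+\log(1/\delta))/\varepsilon^2)$ non-adaptive observations.*

*Proof.* Observe $X$ at a uniform ζ. For each $x\in\{\pm1\}^m$, the variable $X\sum_{|I|\le t}\prod_{i\in I}\zeta_ix_i$ has mean $f(x)$ and second moment $O(m^t)$. An average of $O(m^t/\varepsilon^2)$ copies is within ε with probability at least $3/4$. The median of $O(m+\log(1/\delta))$ such averages fails with probability at most $\delta2^{-m}$. Use the same observations for all $x$ and take a union bound. □

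**Corollary 4.7 (Repair).** *Consider an instance, with any budget, that is feasible for $\mathcal F\in\{\mathrm{EF1},\mathrm{EFX},\mathrm{EF}\}$. An ε-$\mathcal F$ extension can be found with probability at least $2/3$ from*

- *$\widetilde O\big(n(n+|P|)\,m^2/\varepsilon^4\big)$ adaptive observations, if all valuations have pool degree at most two;*
- *$O(m^{t+1}/\varepsilon^2)$ non-adaptive observations, if they have pool degree at most $t$ and $n,|P|,t$ are fixed.*

*Proof.* Every value in (1) has the form $v_a(F\cup S)$, where $S\subseteq R$ and $F$ is a fixed bundle with at most one item removed. This defines at most $n(n+|P|)$ monotone functions of $S$. Learn each to within $\varepsilon/4$, with total failure probability at most $1/3$.

Now search all extensions, as in Anonymous (2026, Prop. E.1). An exactly fair extension has tolerance $\varepsilon/2$ under the estimates. Any extension with tolerance $\varepsilon/2$ under the estimates has tolerance ε under the true values. □

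## 5 THE RESULTING LANDSCAPE

Table 1 concerns EF-feasible instances with two agents, two fixed items and budget $m/2$. The degree and the tolerance $\varepsilon>0$ are fixed. Every entry holds for each of ε-EF1, ε-EFX and ε-EF.

*Table 1: Observations needed for repair. All lower bounds use coverage valuations.*

| Valuations | Tolerance | Adaptive | Non-adaptive |
|---|---|---|---|
| monotone, pool degree 2 | $\varepsilon\le1/8$ | $\widetilde\Theta(m^2)$ | $\Theta(m^3)$ |
| monotone, pool degree $t\ge3$ | $\varepsilon\le2^{-t-1}$ | $\Omega(m^t)$ and $O(m^{t+1})$ | $\Theta(m^{t+1})$ |
| family of Thm. 3.1 | $\varepsilon\le2^{-t-1}$ | $\widetilde\Theta(m^t)$ | $\Theta(m^{t+1})$ |
| all coverage | $\varepsilon\le1/128$ | $\Omega(m^6)$ | $\Omega(m^7)$ |

## 6 CONCLUSION

At small fixed tolerance, the quadratic cost of envy repair survives all monotone pairwise interactions, up to logarithms. It fails once three pool goods can cover the same point.

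Three questions remain open. For $t\ge3$, we place the adaptive exponent only between $t$ and $t+1$. For unrestricted coverage valuations, our exponent grows as the tolerance shrinks, so we do not decide whether each fixed tolerance admits some polynomial bound. Finally, we prove the factor $\varepsilon^{-4}$ necessary for learning a pairwise valuation, but not for finding a repair.

## APPENDIX

We use three standard facts.

- Bernoulli divergence satisfies $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$.
- The divergence between an algorithm's transcripts on two instances is the expected sum of the divergences of its observations. The expectation is taken on the first instance (Lattimore & Szepesvári, 2020, Lem. 15.1).
- By Khintchine's inequality, a sum of $j$ independent uniform signs has expected absolute value at least $\sqrt{j/2}$.

## A PROOFS FOR §3

### A.1 Lemmas 3.2 and 3.3

For $S\subseteq R$, let $p_i\in\{0,\frac12,1\}$ be the fraction of pair $i$ missing from $S$. For a uniform sign $y_i$, the indicator of $r_{i,y_i}\notin S$ has mean $p_i$. Its product with $-\theta_iy_i$ has mean $\theta_is_i/2$. Summing (2) over the uncovered points gives
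$$v_1^0(S)=\tfrac34\Big(1-\mathbb E_I\prod_{i\in I}p_i\Big),\qquad v_1^\theta(S)=v_1^0(S)+\tfrac34\,2^{-t}D_\theta(S). \tag{6}$$
If $j$ of the $s_i$ are nonzero, orthogonality of the monomials in θ gives
$$\mathbb E_\theta D_\theta(S)=0,\qquad\mathbb E_\theta D_\theta(S)^2=\binom jt\binom dt^{-2}\le\min\Big\{1,\frac{|S|}d\Big\}\binom dt^{-1}. \tag{7}$$

*Proof of Lem. 3.2.* Let $S=\rho(a_1)$. After any one removal, $a_2$ still holds a fixed item, which covers all of $a_1$'s points. Hence $v_1^\theta(S)\ge\frac34-\varepsilon$.

Since $|S|\le d$, the $p_i$ have average at least $1/2$. Among $t$ independent uniform indices, a repetition has probability at most $t^2/d$. Therefore $\mathbb E_I\prod_{i\in I}p_i\ge2^{-t}-t^2/d$. By (6),
$$D_\theta(S)\ge1-\frac{2^tt^2}{d}-\frac43\,2^t\varepsilon\ge1-\frac16-\frac23=\frac16.\qquad\square$$

*Proof of Lem. 3.3.* The two values agree if $S$ is empty or contains a fixed item, so let $\emptyset\ne S\subseteq R$. Because $t\ge2$, each pool good covers weight exactly $3t/(4m)$ under either valuation. Each point is covered by $t$ pool goods, so both values of $S$ lie in $[3|S|/(4m),\,3/4]$.

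Any $q$ in this interval has $q(1-q)\ge3|S|/(32d)$. By (6) and (7), either expected divergence is at most
$$\frac9{16}\,4^{-t}\cdot\frac{|S|}d\binom dt^{-1}\cdot\frac{32d}{3|S|}=6\cdot4^{-t}\binom dt^{-1}\le\binom dt^{-1}.\qquad\square$$

### A.2 Theorem 3.1

Consider an algorithm that draws at most $T$ observations, and let θ be uniform. Let $\mathbb P$ be the joint law of θ and the transcript, including the output, when $a_1$ has valuation $v_1^\theta$. Let $\mathbb Q$ be the corresponding law when $a_1$ has valuation $v_1^0$. Under $\mathbb Q$ the transcript is independent of θ. Observations of $a_2$ contribute no divergence.

Let $\mathcal E$ be the event $D_\theta(\rho(a_1))\ge1/6$. By Lem. 3.2, $\mathbb P(\mathcal E)\ge2/3$.

*Adaptive algorithms.* By (7), $\mathbb Q(\mathcal E)\le36/\binom dt\le1/6$. The two laws are therefore at total variation distance at least $1/2$, and Pinsker's inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge1/2$. Under $\mathbb Q$ every request is independent of θ, so Lem. 3.3 gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le T/\binom dt$. The first bound follows.

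*Non-adaptive algorithms.* The requests are now independent of θ under $\mathbb P$ as well, so $\mathrm{KL}(\mathbb P\|\mathbb Q)\le T/\binom dt$. Flipping one coordinate of θ changes $D_\theta(S)$ by at most $2t/d$. McDiarmid's inequality gives $\mathbb Q(\mathcal E)\le\exp(-d/(72t^2))$. By data processing,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}-\ln2\ge\frac m{216t^2}-1.$$

Finally, ε-EF and ε-EFX each imply ε-EF1, so both bounds apply to them. □

### A.3 Proposition 3.4

Constants here may depend on $t$ and ε, and we may assume that $d$ is large.

*Isolating a product.* Split $[d]$ into $t$ blocks whose sizes differ by at most one. Write $x_b$ for the part of a vector $x$ in block $b$. Given $x\in\{\pm1\}^d$, multiply each block by an independent uniform sign $\omega_b$, and observe the bundle that takes the indicated good from each pair. By (6), the observation times $\prod_b\omega_b$ has mean
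$$\lambda\prod_{b=1}^t\langle x_b,\theta_b\rangle,\qquad\lambda=\tfrac34\,2^{-t}\binom dt^{-1}. \tag{8}$$
Indeed, only the sets $I$ that meet every block exactly once contribute.

*Group sums.* Draw a uniform $\zeta\in\{\pm1\}^d$ once, and fix a power of two $K_0\ge320t^2$. For each power of two $K\in[K_0,d/t]$, split every block into $K$ groups whose sizes differ by at most one. The *sum* of a group is $\sum_i\zeta_i\theta_i$ over its members.

Put $c=1/(4\sqrt t)$. Within one block, the total of the absolute group sums has mean at least $2c\sqrt{Kd}$ and variance at most $d$. By Chebyshev's inequality, these totals are at least $c\sqrt{Kd}$ for all blocks and all $K$, except with probability $32t^2/K_0\le1/10$. Assume that they are.

Call $x$ *$K$-good* if $|\langle x_b,\theta_b\rangle|\ge\frac c2\sqrt{Kd}$ for every $b$. There are $2^{tK_0}$ vectors that equal $\pm\zeta$ on each group at level $K_0$, and one of them is $K_0$-good. Run the following refinement from each.

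*Refinement.* Suppose $x$ is $K$-good. To update block $b$, keep the other blocks of $x$. In block $b$ use ζ, with each group at level $2K$ multiplied by a fresh uniform sign. Multiplying the estimator (8) by a group's sign gives an unbiased estimate of κ times its sum, where
$$\kappa=\lambda\prod_{b'\ne b}\langle x_{b'},\theta_{b'}\rangle,\qquad|\kappa|=\Omega\big(d^{-t/2}\sqrt{K/d}\big).$$
The last bound uses $t\ge2$. With probability at least $1-d^{-2}$, the same $O(d^t\log d)$ observations make every group's error at most $|\kappa|\frac c8\sqrt{d/K}$.

Orient ζ on each group by the sign of its estimate. The new block has absolute inner product with $\theta_b$ at least
$$c\sqrt{2Kd}-\tfrac c2\sqrt{Kd}\ge\tfrac c2\sqrt{2Kd}.$$
Doing this for every block produces a $2K$-good vector.

*Finishing.* At the last level $K>d/(2t)$. Refine once more, using singleton groups. Their sums are $\pm1$ and $\frac c8\sqrt{d/K}<1$, so every $\theta_b$ is recovered up to sign.

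Trying all block signs for all starting vectors leaves a constant number of bundles of size $d$, one of which is $S_\theta$. Estimate their values to within $\varepsilon/2$, with total failure probability at most $1/10$, and give the best to $a_1$. This extension is ε-EF. There are $O(\log d)$ refinements, so the cost is $O(d^t\log^2d)$ and the failure probability is at most $1/5+o(1)$. □

## B PROOFS FOR THE LEARNING ALGORITHM

### B.1 Lemma 4.3

Draw a uniform $\zeta\in\{\pm1\}^m$ and uniform signs $\omega,\omega'$, all independent. Round the coordinates of $(\omega x+\omega'\zeta)/2$ independently to signs, preserving their means. Let $X$ be an observation of the resulting bundle.

Since $f$ is multilinear, $Y=4\omega\omega'X$ satisfies $\mathbb E[Y\mid\zeta]=\zeta^\top Mx$. Thus $\mathbb E[Y\zeta]=Mx$ and $|Y|\le4$.

Let $Z=Y\langle u,\zeta\rangle$, and let $Z'$ be an independent copy. By Jensen's inequality, symmetry and convexity,
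$$\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E\cosh(Z-Z')\le\mathbb E\cosh(2Z)\le\mathbb E\cosh(8\langle u,\zeta\rangle)\le e^{32\|u\|^2}.$$
Averaging $N$ independent copies of $Y\zeta$ proves the lemma. □

### B.2 Lemma 4.5

Put
$$H=(\eta W)^{-1}E,\qquad K=\lceil\log_2(20m)\rceil\le L,\qquad\tau=\frac1{100\sqrt L},\qquad\nu=\frac{\tau}{4\sqrt L}.$$
We know $\hat M$, and $w_i\ge1/(4m)$. Apply Lem. 4.3 with $N=\lceil1024m^2/(\eta\nu)^2\rceil$. For any $x\in[-1,1]^m$, this gives a measurement $Hx+\xi$ such that, conditionally on the past,
$$\mathbb E\exp\langle u,\xi\rangle\le\exp(\nu^2\|u\|^2/2)\quad\text{for all }u. \tag{9}$$

**The procedure.** We construct sets $[m]=V_0\supseteq V_1\supseteq\dots\supseteq V_K$. Let $Q_j$ be the coordinate projection onto $V_j$. Once $V_0,\dots,V_{j-1}$ are fixed, a *run of depth $j$* starts from $z_0=0$ and computes
$$x_\ell=Q_{\ell-1}z_{\ell-1}+\tau g_\ell,\qquad z_\ell=Hx_\ell+\xi_\ell\qquad(\ell=1,\dots,j).$$
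Each $g_\ell$ is a fresh standard Gaussian vector, and each $z_\ell$ is a fresh measurement.

For $j=1,\dots,K$, perform $L$ independent runs of depth $j$. Such a run *flags* coordinate $i$ if $|z_{j,i}|>\tau$. Obtain $V_j$ by removing all flagged coordinates from $V_{j-1}$.

Output $V=V_K$. Among all runs, choose one whose flagged set $U$ has the largest weight. Output $U$, the last input $x$ of that run, and the signs $u_i$ of its last measurement. There are at most $L^3$ measurements, so the cost is $O(m^2L^5/\eta^2)$.

The procedure aborts if some $x_\ell$ leaves the cube. For the analysis, let it continue instead, with $\xi_\ell=0$ at such steps. Then (9) always holds. We show that with high probability no such step occurs.

**The distribution of a coordinate.** Put $G_{j,j}=H$ and $G_{j,\ell}=HQ_{j-1}H\cdots Q_\ell H$ for $\ell<j$. With $\xi_0=0$, unrolling a run gives
$$z_j=\xi_j+\sum_{\ell=1}^jG_{j,\ell}\,(\tau g_\ell+Q_{\ell-1}\xi_{\ell-1}).$$
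Let $s_{j,i}^2$ be the sum over $\ell\le j$ of the squared norms of row $i$ of $G_{j,\ell}$. It is determined before any run of depth at least $j$ begins.

Condition on the history before such a run, and write $s=s_{j,i}$. Then $z_{j,i}=\Gamma+\Xi$, where Γ collects the terms in the $g_\ell$ and has law $N(0,\tau^2s^2)$. Applying (9) successively gives
$$\mathbb Ee^{\lambda\Xi}\le\exp\big(\lambda^2\nu^2(1+s^2)/2\big)\quad\text{for all real }\lambda.$$
In particular $\mathbb E\,\Xi^2\le\nu^2(1+s^2)$. We do not need Γ and Ξ to be independent.

**Large rows are deleted.** Suppose $s>10$. Then $\Pr[|\Gamma|\le\tau s/5]\le0.16$, and
$$\Pr[|\Xi|>\tau s/10]\le\frac{101\nu^2}{\tau^2}=\frac{101}{16L}\le\frac14.$$
Each run of depth $j$ therefore flags $i$ with probability at least $1/2$. The coordinate escapes all $L$ runs with probability at most $2^{-L}$.

**Small rows stay bounded.** Suppose $s\le10$. The subgaussian tail bound gives
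$$|z_{j,i}|\le\sqrt{2L}\,(10\tau+11\nu)<\tfrac12,$$
except with probability $4e^{-L}$. Similarly, for any step and any coordinate, each of the bounds $|\tau g_{\ell,i}|\le1/2$ and $|\xi_{\ell,i}|\le\tau/2$ fails with probability at most $2e^{-L}$.

All these failures together have probability at most $mK2^{-L}+8mL^3e^{-L}\le9mL^32^{-L}$. Assume that none occurs. Then $s_{j,i}\le10$ for every $i\in V_j$, and so every $x_\ell$ lies in the cube.

**Proof of (i).** Every row of $Q_KG_{K,1}$ has norm at most 10, so this matrix has norm at most $10\sqrt m$. The matrix $C=W^{1/2}HW^{-1/2}=\eta^{-1}W^{-1/2}EW^{-1/2}$ is symmetric, and $W$ commutes with each $Q_j$. By Lem. 4.4,
$$\|Q_KCQ_K\|^K\le\|W^{1/2}Q_KG_{K,1}W^{-1/2}\|\le10\sqrt m\cdot\sqrt{4m}\le2^K.$$
Hence $\|Q_KCQ_K\|\le2$, which is (i).

**Proof of (ii).** The flagged sets of at most $L^2$ runs cover $V^{\mathrm c}$, so $w(U)\ge w(V^{\mathrm c})/L^2$. Let $z=Hx+\xi$ be the last measurement of the chosen run. For $i\in U$,
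$$u_i(Ex)_i=\eta w_i\,u_i(z_i-\xi_i)\ge\frac{\eta w_i\tau}2=\frac{\eta w_i}{200\sqrt L}.\qquad\square$$

## C PROOF OF THEOREM 4.2

**The family.** Pair the goods as in §3, with $d=m/2$, and keep the notation $s_i$. Put
$$\Delta=\min\{\lfloor d/2\rfloor,\lfloor(160\varepsilon)^{-2}\rfloor\},\qquad\beta=160\varepsilon\sqrt\Delta\le1.$$
On the vertex set $[d]$, take $\lfloor d/(2\Delta)\rfloor$ disjoint copies of the complete bipartite graph $K_{\Delta,\Delta}$. This graph has $N\ge d\Delta/4$ edges.

Give each edge $e=\{i,j\}$ a hidden sign $\theta_e$ and four points, one for each $y\in\{\pm1\}^{\{i,j\}}$. The point $y$ is covered by $r_{i,y_i}$ and $r_{j,y_j}$ and has weight $(1-\beta\theta_ey_iy_j)/(8N)$. The resulting coverage function $f_\theta$ has degree at most two and total weight $1/2$. The calculation behind (6) gives
$$f_\theta(S)=f_0(S)+\frac\beta{8N}\sum_{e=\{i,j\}}\theta_es_is_j, \tag{10}$$
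where $f_0$ does not depend on θ.

**Learning recovers most signs.** Suppose θ and θ′ differ on $h$ edges, of which $h_i\le\Delta$ meet the left vertex $i$. Choose the signs $s_j$ of the right vertices uniformly. Then choose each left sign to maximize $f_\theta-f_{\theta'}$. By (10) and Khintchine's inequality,
$$\|f_\theta-f_{\theta'}\|_\infty\ge\frac\beta{8N}\sum_i\sqrt{2h_i}\ge\frac{\beta h}{8N\sqrt\Delta}=\frac{20\varepsilon h}N.$$

Given the learner's output $\hat f$, let $\hat\theta$ minimize $\|f_{\hat\theta}-\hat f\|_\infty$. When the learner succeeds, $\|f_{\hat\theta}-f_\theta\|_\infty\le2\varepsilon$, so at most $N/10$ signs are wrong. The expected number of wrong signs is therefore at most $\frac23\cdot\frac N{10}+\frac N3=\frac{2N}5$.

**Observations say little about a typical sign.** Let $q$ count the edges with $s_is_j\ne0$ for a bundle $S$. Flipping the sign of one of these edges changes $f_\theta(S)$ by $\beta/(4N)$. Flipping any other sign changes nothing.

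Each of the $q$ edges contributes covered weight at least $1/(4N)$, so $q/(4N)\le f_\theta(S)\le1/2$ for every θ. For $q\ge1$, the divergences caused by the $N$ single flips thus sum to at most
$$q\cdot\frac{\beta^2}{16N^2}\cdot\frac{8N}q=\frac{\beta^2}{2N}.$$
For $q=0$ they vanish.

After $T$ adaptive observations, the transcript divergence caused by a flip is at most $T\beta^2/(2N^2)$ on average over the edges. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\beta\sqrt T/(2N)$.

**Conclusion.** We finish with Assouad's argument. Any test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Apply this to each sign under uniform θ and sum over the edges:
$$\frac{2N}5\ge\frac N2\Big(1-\frac{\beta\sqrt T}{2N}\Big).$$
Hence
$$T\ge\frac{4N^2}{25\beta^2}=\Omega\Big(\frac{m^2\Delta}{\varepsilon^2}\Big)=\Omega\Big(\min\Big\{\frac{m^2}{\varepsilon^4},\frac{m^3}{\varepsilon^2}\Big\}\Big).\qquad\square$$
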